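# How Much Patience Is Foresight Worth in Dynamic Stochastic Matching?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A car-pooling platform pairs riders who arrive at random and do not wait for long. In the cost-minimization model of Aouad and Sarıtaç (2022), an offline planner who knows all arrival and abandonment times can outperform every online policy by an unbounded factor. We ask how much more patient the agents must be to make up for this foresight.

We answer the question when costs satisfy the triangle inequality, abandonment rates are uniform, and the platform is alerted at the instant an agent is about to leave. If mean sojourn times are multiplied by $\alpha$, then the original offline cost can be attained up to an instance-independent factor if and only if $\alpha\ge 1/(1-\ln 2)\approx 3.26$. From this threshold on, it suffices to give each departing agent her cheapest option, a rule that needs no knowledge of the rates. With known rates, the factor improves to $1+O(\alpha^{-1/2})$. The constants in these bounds are absolute but very large. If any one of the three conditions is dropped, no finite $\alpha$ suffices.

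*Key words:* dynamic matching; competitive analysis; resource augmentation; abandonment; car-pooling.

## 1. Introduction

A matching platform can lower its costs by predicting the market or by persuading participants to stay longer. A car-pooling service, for example, may forecast requests and cancellations. It may also offer a discount to riders who accept a longer wait, and make a last match attempt when a rider moves to cancel. It is natural to ask at what rate one kind of investment can be exchanged for the other.

The model of Aouad and Sarıtaç (2022) makes this question precise. Agents arrive according to Poisson processes and have exponential sojourn times, and the platform pays for each match and each abandonment. Those authors approximate the best online policy within a factor of 3 when costs are metric and abandonment rates are uniform. They also show that no online policy has a constant competitive ratio against the offline optimum. Measured in cost, foresight thus has unbounded value.

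We measure it in patience instead. It is not obvious that any fixed amount of extra patience is enough. The offline planner makes expensive matches exponentially rarely, and the online platform must reproduce these small probabilities at all distance scales at once. Moreover, an agent who finds no partner nearby takes one from another region, which may cause further shortages there.

Our main finding is that, with last-moment alerts and the two assumptions above, the exchange rate is a universal constant. No metric space requires more extra patience than a single point does.

### 1.1. Preview of main results

An agent is *critical* at the instant her sojourn ends. An online policy is *informed* if it may still match her at that instant. We run informed policies in a market whose sojourn times are $\alpha$ times longer, and compare them with the offline optimum of the original market. Let
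$$\alpha^*=\frac{1}{1-\ln 2}.$$

**A sharp threshold.** Suppose that costs are metric and abandonment rates are uniform. For $\alpha\ge\alpha^*$, giving each critical agent her cheapest option costs at most an absolute constant times the offline optimum (Theorem 1). For $\alpha<\alpha^*$, the ratio of the best informed policy is unbounded, even over instances with one type (Theorem 3).

**Vanishing loss.** Under the same assumptions, an informed policy that knows the rates achieves the ratio $1+O(\alpha^{-1/2})$, uniformly over instances (Theorem 2).

**Negative results.** The ratio is unbounded for every fixed $\alpha$ if we remove the alerts, the uniformity of the abandonment rates, or the triangle inequality (Theorem 4).

### 1.2. Related literature

**Criticality information.** The closest work is that of Akbarpour et al. (2020), who introduced the Patient algorithm. Our first policy is its nearest-neighbor version. They count unmatched agents in an Erdős–Rényi market of mean degree $d$. There, the Patient algorithm loses a fraction $O(e^{-d/2})$ of the agents, while the omniscient planner loses at least $e^{-d}/(d+1)$. These bounds already suggest that thickness can replace foresight. Kakimura and Zhu (2021) and Bäumler et al. (2022) study bipartite markets and other sojourn distributions. These models have independent compatibilities and no match costs. Ours has an arbitrary metric, so shortages are local and interact across scales. Ashlagi et al. (2019) use criticality for reward maximization under adversarial arrivals.

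**Stochastic matching.** For reward maximization with abandonment, Arnosti et al. (2026) obtain the optimal competitive ratio of $1/2$. Such guarantees give no multiplicative bound on costs. The cost guarantees of Aouad and Sarıtaç (2022) and AmaniHamedani et al. (2025) are relative to the best online policy. Constant ratios against the offline optimum are known for stochastic metric matching with waiting costs (Mari et al. 2022) or with servers fixed in advance (Fan and Kang 2026). Agents do not abandon at random in those models. We know of no earlier guarantee against the offline cost on general metrics with random abandonments.

**Resource augmentation.** Our comparison follows Bulow and Klemperer (1996) and Kalyanasundaram and Pruhs (2000), who trade extra bidders for optimal auction design and extra speed for clairvoyance, respectively. Akbarpour et al. (2022) make a similar comparison for excess supply in spatial matching.

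## 2. Modeling Approach

**Agents and costs.** There is a finite set $\mathcal T$ of types, and the system starts empty. Type-$i$ agents arrive according to a Poisson process of rate $\lambda_i>0$. Their sojourn times are exponential with rate $\mu_i$, and all these variables are independent. Two agents of types $i$ and $j$ who are present together can be matched at cost $c(i,j)=c(j,i)\in[0,\infty]$. We allow $c(i,i)>0$. An unmatched type-$i$ agent abandons at the end of her sojourn, at cost $c_a(i)\in[0,\infty)$. The cost of a policy is $\limsup_{t\to\infty}\mathbb E[C_t]/t$, where $C_t$ is the cost incurred by time $t$.

Except in Theorem 4, we impose the two assumptions of Aouad and Sarıtaç (2022).

**Assumption 1.** *For all types $i,j,k$, we have $c(i,k)\le c(i,j)+c(j,k)$ and $c_a(j)\le c_a(i)+c(i,j)$.*

**Assumption 2.** *There is $\mu>0$ such that $\mu_i=\mu$ for all $i$.*

**Policies.** An *offline* policy knows all arrivals and sojourn times in advance. Let $c^{\rm off}$ be the infimum of the costs of offline policies. The *$\alpha$-patient market* is obtained by replacing each $\mu_i$ with $\mu_i/\alpha$. We write $c^\pi_\alpha$ for the cost of an informed policy $\pi$ in this market, and set $c^*_\alpha=\inf_\pi c^\pi_\alpha$. By a change of time scale, multiplying patience by $\alpha$ has the same effect on cost per agent as multiplying all arrival rates by $\alpha$.

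**Notation.** Let $\nu=\mu/\alpha$. For $A\subseteq\mathcal T$, let $\lambda(A)=\sum_{i\in A}\lambda_i$, and call $\rho(A)=\lambda(A)/\mu$ the *mass* of $A$. Let $B(i,r)=\{j:c(i,j)\le r\}$. If this ball is nonempty, then $c(i,i)\le 2r$.

**Flows.** A *flow* $g$ consists of nonnegative match rates $g(i,j)$ and abandonment rates $g(i)$. Its cost and its boundary at a set $A$ are
$$|g|=\sum_{i,j}c(i,j)g(i,j)+\sum_i c_a(i)g(i),\qquad \partial g(A)=\sum_{i\in A}g(i)+\sum_{i\in A,\,j\notin A}\big(g(i,j)+g(j,i)\big).$$

Long-run rates and time fractions of a policy are taken along a sequence of horizons that attains the limit superior of its cost. By a diagonal argument, all the averages we use converge along a subsequence. No probability mass escapes, since the population is dominated by a Poisson variable. Each policy of finite cost thus has a flow of the same cost, in which every match is counted once.

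## 3. Offline Benchmark

We use two lower bounds on offline policies. The first is a stochastic form of the odd-set constraints of Edmonds (1965). The second counts isolated agents, as in Akbarpour et al. (2020). For $m\ge1$, define
$$R_i(m)=\min\Big\{c_a(i),\ \inf\{r\ge0:\rho(B(i,r))\ge m\}\Big\}.$$

**Lemma 1.** *The flow $o$ of any offline policy satisfies*

*(a) $\partial o(A)\ge\frac16\lambda(A)e^{-\rho(A)}$ for every $A\subseteq\mathcal T$;*

*(b) $\sum_i\lambda_iR_i(m)\le 2(1+m)e^m|o|$ for every $m\ge 1$.*

*Proof.* (a) Write $\rho=\rho(A)$. The sojourns of agents with types in $A$ form an $M/M/\infty$ queue, whose busy periods begin at rate $\lambda(A)e^{-\rho}$. If a busy period contains an odd number of agents, then one of them abandons or is matched outside $A$. It suffices to show that the number is odd with probability at least $1/6$.

The number equals one with probability $1/(1+\rho)$, which settles the case $\rho\le5$. Suppose that $\rho>5$. With probability $1/e$, the first agent's sojourn has length $s\ge1/\mu$. Given such an $s$, the number of sojourns contained in hers is Poisson with mean $\rho(\mu s-1+e^{-\mu s})\ge\rho/e>1.8$. These sojourns are independent of all the others, and do not affect which others belong to the busy period. Hence the total is odd with probability at least $e^{-1}(1-e^{-3.6})/2>1/6$.

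(b) The set $\{j:c(i,j)<R_i(m)\}$ has mass less than $m$. With probability at least $e^{-m}/(1+m)$, a type-$i$ agent finds nobody from this set on arrival and sees nobody from it arrive during her sojourn. Her match or abandonment then costs at least $R_i(m)$. Each match is charged at most twice. ∎

## 4. Competitive Analysis of the Patient Policy

The *patient policy* $\bar\pi$ acts only when a waiting agent becomes critical. If her type is $i$, it finds another waiting agent whose type $j$ minimizes $c(i,j)$. It matches the two if such an agent exists and $c(i,j)\le c_a(i)$. Otherwise, the critical agent abandons.

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, $c^{\bar\pi}_\alpha\le C\cdot c^{\rm off}$ for every $\alpha\ge\alpha^*$.*

Fix an offline flow $o$. Let $f$ be the flow of $\bar\pi$, where $f(i,j)$ counts the matches initiated by critical agents of type $i$. The proof has three steps.

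**Step 1: Depletion of a set.** We bound the fraction of time during which a set of types is nearly empty. The bound involves only the boundaries of $o$ and $f$ at that set, divided by the square root of its mass.

**Step 2: Sets with small boundaries.** Near each heavy ball of a well-separated family, we find a set for which this bound is small. The total over all scales has no dependence on the number of scales.

**Step 3: Charging.** These facts bound $|f|$ by a multiple of $|o|$ plus $|f|/2$.

### 4.1. Step 1: Depletion of a set

**Lemma 2.** *Let $\alpha\ge\alpha^*$ and $\rho(A)\ge1$. Let $p_n$ be the fraction of time during which exactly $n$ agents with types in $A$ are waiting under $\bar\pi$. Then*
$$\nu(p_0+p_1)\le 24\,\frac{\partial(o+f)(A)}{\sqrt{\rho(A)}}.$$

*Proof.* Let $a=\lambda(A)/\nu=\alpha\rho(A)$. Let $\nu\tau_n$ be the rate at which critical agents outside $A$ take a partner from $A$ while the count is $n$. Put $\tau=\sum_n\tau_n$, so that $\nu\tau\le\partial f(A)$.

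A critical agent in $A$ lowers the count by one or two. Upward and downward crossings between $n$ and $n+1$ have equal rates. Hence
$$a\,p_n\le(n+1)p_{n+1}+(n+2)p_{n+2}+\tau_{n+1}.\tag{1}$$
Let $G(z)=\sum_np_nz^n$ for $z\in[0,1]$. Multiplying (1) by $z^{n+1}$ and summing gives
$$azG(z)\le(1+z)G'(z)-p_1+\tau z.$$
Define $W(z)=\big((1+z)e^{-z}\big)^a$. Then $W'=-\frac{az}{1+z}W$ and $W(1)=e^{-a/\alpha^*}$. Consequently,
$$(GW)'\ge \frac{p_1W}{1+z}+\frac{\tau}{a}W'.$$
Since $W(z)\ge e^{-az^2/2}$, we have $W/(1+z)\ge1/4$ on $[0,a^{-1/2}]$. Integration over $[0,1]$ yields
$$p_0+\frac{p_1}{4\sqrt a}\le e^{-a/\alpha^*}+\frac\tau a.$$
It follows that
$$\nu(p_0+p_1)\le\frac4{\sqrt a}\Big(\lambda(A)e^{-\alpha\rho(A)/\alpha^*}+\partial f(A)\Big).$$
Because $\alpha\ge\alpha^*$, Lemma 1(a) bounds the first term in parentheses by $6\,\partial o(A)$. Finally, $a\ge\rho(A)$. ∎

### 4.2. Step 2: Sets with small boundaries

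In the rest of this section, $r$ ranges over $\{2^k:k\in\mathbb Z\}$.

**Lemma 3.** *Let $m\ge1$. For each $r$, let $Z_r$ be a set of types such that $\rho(B(x,r))\ge m$ and $c_a(x)>40r$ for all $x\in Z_r$, and $c(x,x')>20r$ for distinct $x,x'\in Z_r$. For every flow $g$, there are sets $A_{x,r}\subseteq B(x,10r)$ of mass at least $m$ such that*
$$\sum_r\sum_{x\in Z_r}\frac{r\,\partial g(A_{x,r})}{\sqrt{\rho(A_{x,r})}}\le\frac{3000}{\sqrt m}\,|g|.\tag{2}$$

We average over the radii of balls, as in region-growing arguments (Leighton and Rao 1999). By itself, this would charge a match once at every scale. To avoid that, we first move the centers, using a point-selection device familiar from geometric analysis.

*Proof.* **Choice of the sets.** Fix $x\in Z_r$. Consider the pairs $(w,t)$ with
$$w\in\mathcal T,\qquad t\in\{r,r/2,r/4,\dots\},\qquad c(x,w)+8t\le10r.$$
The pair $(x,r)$ qualifies, since $c(x,x)\le2r$. Choose a pair that maximizes $t^4\rho(B(w,t))$, and put $M=\rho(B(w,t))$. For every $i\in B(w,4t)$, the pair $(i,t/2)$ also qualifies. Maximality therefore gives
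$$M\ge m(r/t)^4,\qquad\text{and}\qquad\rho(B(i,t/2))\le16M\ \text{ for all } i\in B(w,4t).\tag{3}$$
Let $A_{x,r}=B(w,s)$, with $s$ uniform on $[3t,4t]$. This set lies in $B(x,10r)$ and has mass at least $M\ge m$. It suffices to prove (2) in expectation. For fixed $r$, the balls $B(x,10r)$ are disjoint, so each type lies in at most one of them.

**Abandonments.** If $i\in B(x,10r)$, then $c_a(i)>30r$. The coefficient of $g(i)$ on the left of (2) is thus at most $\sum_{r<c_a(i)/30}r/\sqrt m\le c_a(i)/\sqrt m$.

**Matches.** Fix an ordered pair $(i,j)$ with $\gamma=c(i,j)<\infty$. The event $\{i\in A_{x,r},\,j\notin A_{x,r}\}$ has probability at most $\min\{1,\gamma/t\}$. It is possible only if $c(w,i)\le4t$ and $c(w,j)>3t$, in which case we call $(x,r)$ *relevant*. There is at most one relevant pair for each $r$. Since a match can cross the boundary in two orientations, it remains to show that
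$$\sum_{\text{relevant }(x,r)}\frac r{\sqrt M}\min\{1,\gamma/t\}\le\frac{1500\,\gamma}{\sqrt m}.\tag{4}$$

*Case 1: $t\le\gamma$.* By (3), $r/\sqrt M\le t^2/(r\sqrt m)\le\min\{r,\gamma^2/r\}/\sqrt m$. These terms sum to at most $4\gamma/\sqrt m$.

*Case 2: $t>\gamma$.* Here $c(w,i)\ge c(w,j)-\gamma>2t$, so
$$B(w,t)\subseteq\{v:t<c(i,v)\le5t\}.\tag{5}$$
For an integer $q\ge0$, consider the relevant pairs of this case with $2^qm\le M<2^{q+1}m$. We claim that they have at most 100 distinct values of $t$.

Let $t^*$ be the largest value. For each value $t\le t^*/16$, the annulus in (5) has mass at least $2^qm$ and lies in $B(i,t^*/2)$. By (3), this ball has mass at most $32\cdot2^qm$. A type belongs to at most three such annuli, because $t$ is a power of two. Hence there are at most 96 values $t\le t^*/16$. At most four values are larger, which proves the claim.

For fixed $q$ and $t$, the ratios $r/t$ are distinct powers of two, and by (3) they are at most $2^{(q+1)/4}$. The terms of Case 2 therefore sum to at most
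$$\frac\gamma{\sqrt m}\sum_{q\ge0}100\cdot2\cdot2^{(q+1)/4}\cdot2^{-q/2}\le\frac{1496\,\gamma}{\sqrt m}.$$
This proves (4). ∎

### 4.3. Step 3: Charging

We state this step for a general flow, since it is used again for Theorem 2. For $S\subseteq\mathcal T$, let $f_{>u}(S)$ be the rate of events that are initiated by $S$ and cost more than $u$:
$$f_{>u}(S)=\sum_{i\in S:\,c_a(i)>u}f(i)+\sum_{i\in S}\ \sum_{j:\,c(i,j)>u}f(i,j).$$

**Lemma 4.** *Let $o$ be an offline flow, $K\ge1$ and $\varepsilon\in(0,1]$. Suppose that a flow $f$ has the following properties.*

*(i) For every $i$, $f(i)+\sum_jf(i,j)\le K\varepsilon\lambda_i$. Moreover, $f(i,j)=0$ whenever $c(i,j)>c_a(i)$.*

*(ii) Whenever $\rho(A)\ge1$ and $c(i,j)\le u$ for all $i\in S$ and $j\in S\cup A$,*
$$f_{>u}(S)\le K\,\frac{\partial(\varepsilon o+f)(A)}{\sqrt{\rho(A)}}.$$

*Then $|f|\le C_K\,\varepsilon|o|$, where $C_K$ depends only on $K$.*

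*Proof.* Let $m=(240000K)^2$. By (i), $|f|$ is finite, and
$$|f|=\int_0^\infty f_{>u}(\mathcal T)\,du\le\sum_r40r\,f_{>40r}(\mathcal T).$$
Only types with $c_a(i)>40r$ contribute at scale $r$. Call such a type *dense* if $\rho(B(i,r))\ge m$, and *sparse* otherwise.

A sparse type has $r<R_i(m)$. By (i) and Lemma 1(b), sparse types contribute at most
$$80K\varepsilon\sum_i\lambda_iR_i(m)\le160K(1+m)e^m\,\varepsilon|o|$$
over all scales.

Let $Z_r$ be a maximal set of dense types whose pairwise costs exceed $20r$. Partition the dense types into cells $S_{x,r}\subseteq B(x,20r)$, indexed by $x\in Z_r$. Apply Lemma 3 with $g=\varepsilon o+f$. By the triangle inequality, property (ii) applies to $S_{x,r}$, $A_{x,r}$ and $u=40r$. Dense types thus contribute at most
$$40K\cdot\frac{3000}{\sqrt m}\big(\varepsilon|o|+|f|\big)=\frac12\big(\varepsilon|o|+|f|\big).$$
Adding the two contributions and rearranging proves the lemma. ∎

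*Proof of Theorem 1.* We apply Lemma 4 with $K=24$ and $\varepsilon=1$. Property (i) is immediate from the definition of $\bar\pi$. For (ii), suppose that a waiting agent with type in $S$ has no option of cost at most $u$. Then she is the only waiting agent with type in $S\cup A$. Hence there is at most one such agent at any time, and only when $A$ holds at most one agent. She becomes critical at rate $\nu$, so $f_{>u}(S)\le\nu(p_0+p_1)$. Lemma 2 now gives (ii). Thus $c_\alpha^{\bar\pi}=|f|\le C_{24}|o|$ for every offline flow $o$. ∎

## 5. Approaching the Offline Cost

As patience grows, the constant factor can be brought down to one.

**Theorem 2.** *There is an absolute constant $C'$ such that, under Assumptions 1 and 2, $c^*_\alpha\le(1+C'/\sqrt\alpha)\cdot c^{\rm off}$ for every $\alpha\ge\alpha^*$.*

The policy uses the arrival and abandonment rates, and we make no claim about its running time. The proof appears in Appendix A.

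**Technical outline.** Time is divided into windows that are long compared with the original sojourns and short compared with the extended ones. Most agents join a batch, which is cleared at the end of the window by imitating an offline policy. A fraction $\alpha^{-1/2}$ of the agents is kept in a reserve run by the patient rule. The reserve absorbs agents whose offline partners lie in other windows, and it supplies partners to agents who become critical early. The triangle inequality lets us repair the offline plan after each such event, and Lemma 4 bounds the cost of the repairs.

## 6. Negative Results

**Below the threshold.** The constant $\alpha^*$ in Theorem 1 cannot be lowered by any policy.

**Theorem 3.** *For every $0<\alpha<\alpha^*$, the ratio $c^*_\alpha/c^{\rm off}$ is unbounded over single-type instances satisfying Assumptions 1 and 2.*

In a single-type market of mass $\rho$ with free matches, an offline policy can keep the abandonment rate down to $e^{-\rho+o(\rho)}$. An informed policy cannot tell which partner would have left first, so it uses up agents who could have stayed. Its abandonment rate is at least of order $(2/e)^{\alpha\rho}$. The two exponents agree exactly at $\alpha^*$. The proof appears in Appendix B.

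**Role of the three conditions.** Each hypothesis of Theorem 1 is needed, even if an arbitrarily large constant $\alpha$ is allowed.

**Theorem 4.** *Fix $\alpha\ge1$. In each of the following settings, the ratio of the best online cost in the $\alpha$-patient market to $c^{\rm off}$ is unbounded.*

*(a) Assumptions 1 and 2 hold, but policies are not informed.*

*(b) Policies are informed and Assumption 1 holds, but one type may leave immediately upon arrival.*

*(c) Policies are informed and Assumption 2 holds, but costs are arbitrary.*

The proof appears in Appendix C. In part (c), the offline planner uses one stock of waiting agents against $k$ risks of increasing severity. An online policy must divide its stock among these risks, so the patience it needs grows with $k$.

## 7. Concluding Remarks

With metric costs, uniform abandonment rates and last-moment alerts, foresight is worth a factor of exactly $1/(1-\ln2)$ in patience, when costs are compared up to a constant. We close with two questions.

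**Open question 1: Constants.** Our bound on $C$ is exponential in the mass threshold $m$ of Lemma 4, and is far too large to be of numerical use. We do not know the true ratio of the patient policy. We also do not know whether some fixed $\alpha$ gives $c^*_\alpha\le c^{\rm off}$ under Assumptions 1 and 2.

**Open question 2: Other sojourn distributions.** Without memorylessness, an agent's age carries information about her deadline. It would be interesting to know whether a single point remains the hardest metric for every common sojourn distribution.

## Appendix A: Proof of Theorem 2

By Theorem 1, we may assume that $\varepsilon=\alpha^{-1/2}\le1/100$. Divide time into windows of length $H=1/(50\varepsilon\mu)=\varepsilon/(50\nu)$. Fix an offline policy of finite cost, with flow $o$. If $|o|=0$, then all penalties vanish by Lemma 1(b) and there is nothing to prove. Assume that $|o|>0$.

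### A.1. The policy

**Within a window.** Each arriving agent joins the *reserve* with probability $\varepsilon$, and the *batch* otherwise. Every agent carries a *label* in $\mathcal T$, initially her type. A critical agent takes her cheapest option, with costs evaluated at labels. A reserve agent may abandon or take another reserve agent. A batch agent may abandon or take any other batch or reserve agent. Let $f$ be the flow of these *critical events*, recorded by label.

**Plans.** A *plan* gives each agent who arrived in a window one of three instructions. For an agent of type $i$, they are:

- pair with a type-$j$ *mate* from the same window, at cost $c(i,j)$ for the pair;
- be set aside to abandon, at cost $c_a(i)$;
- join the reserve with label $j$, at cost $c(i,j)$ if $j\ne i$ and at no cost if $j=i$.

In the original market, the offline policy induces a plan for every window. Abandonments and matches within a window are kept. For a match across windows, both agents are sent to the reserve, labeled with the type of the earlier agent. That agent is present at the end of her window. The expected number of such type-$j$ agents is at most $\lambda_j/\mu$ per window.

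Hence, for a window drawn uniformly from a sufficiently long initial sequence, the plan has expected cost at most $(1+\varepsilon)H|o|$. In expectation, it assigns label $j$ at most $2\lambda_j/\mu$ times.

At the end of each actual window, our policy draws a plan from this distribution, conditioned on the observed list of arriving types. This list has the same law in both markets, so both expectation bounds are preserved.

**Repair.** First delete the instructions of the agents who joined the reserve on arrival. If such an agent has type $j$ and her mate joined the batch, send the mate to the reserve with label $j$. This does not raise the cost of the plan.

Next, process the window's critical events involving batch agents in chronological order. Each time, delete the instructions of the batch agents removed by the event. Any mate left behind is treated as follows.

1. If the critical agent abandoned, her mate is set aside.
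2. If she took a reserve agent with label $j$, her mate joins the reserve with label $j$.
3. If she took a batch agent and two mates are left behind, they are paired. If only one mate is left behind, this mate inherits the instruction of the removed agent who had no mate.

By Assumption 1, each repair raises the cost of the plan by at most the cost of the critical event. The repaired plan concerns exactly the remaining batch agents, and the policy executes it.

The cost paid for relabeling an agent covers any later difference between her true cost and her labeled cost, again by Assumption 1. Therefore the policy costs at most
$$(1+\varepsilon)|o|+2|f|.\tag{6}$$

### A.2. Analysis

We verify the hypotheses of Lemma 4 with $K=120$.

**Property (i).** Batch agents of type $j$ become critical at rate at most $\nu H\lambda_j\le\varepsilon\lambda_j$. Agents enter the reserve with label $j$ from four sources:

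- on arrival, at rate $\varepsilon\lambda_j$;
- as mates of such arrivals, at rate at most $\varepsilon\lambda_j$;
- through original or inherited instructions, at rate at most $2\lambda_j/(\mu H)=100\varepsilon\lambda_j$;
- through repair 2.

Each entry of the last kind replaces a reserve agent with label $j$ who left without becoming critical. Hence label $j$ initiates critical events at rate at most $103\varepsilon\lambda_j$. The second part of (i) holds by construction.

**Property (ii).** Fix $S$, $A$ and $u$ as in (ii). Let $p_n$ now be the fraction of time during which $n$ reserve agents have labels in $A$. At any time, at most one agent labeled in $S$ has no option of cost at most $u$. If there is such an agent, then at most one reserve agent is labeled in $A$. Thus $f_{>u}(S)\le\nu(p_0+p_1)$.

Put $a=\varepsilon\lambda(A)/\nu=\rho(A)/\varepsilon\ge100$ and $N=\lfloor a/8\rfloor$. The number $b$ of batch agents in $A$ is dominated by a Poisson variable of mean $a/50$. Therefore
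$$\mathbb E(b-a/8)^+\le\mathbb E e^{b-a/8}\le e^{-a/12}.$$
We count crossings as in (1), noting that entries at the end of a window only add upward crossings. For $n\le N-2$, we obtain
$$a\,p_n\le\frac a4p_{n+1}+\frac a8p_{n+2}+\tau_{n+1}.$$
Here $\tau_{n+1}$ accounts for critical agents labeled outside $A$, and for batch agents of $A$ in excess of $a/8$. Hence $\tau=\sum_n\tau_n$ satisfies $\nu\tau\le\partial f(A)+\nu e^{-a/12}$.

Let $y_n=2^{-n}(p_n+p_{n+1}/4)$. The crossing inequality gives $y_n\le y_{n+1}+\tau_{n+1}/a$. Also, $y_{N-1}\le2^{1-N}\le4e^{-a/12}$. Since $p_0+p_1\le4y_0$,
$$\nu(p_0+p_1)\le20\nu e^{-a/12}+\frac{4\,\partial f(A)}a.$$
We have $a/12\ge\rho(A)\ge1$ and $\nu=\varepsilon^2\lambda(A)/\rho(A)$. By Lemma 1(a), the right side is at most $120\,\partial(\varepsilon o+f)(A)/\sqrt{\rho(A)}$.

Lemma 4 now gives $|f|\le C_{120}\,\varepsilon|o|$. Substituting into (6) and taking the infimum over offline policies proves the theorem. ∎

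## Appendix B: Proof of Theorem 3

Take one type, with $\mu=1$, arrival rate $\rho$, match cost $0$ and penalty $1$. The theorem follows from the next two claims by letting $\rho\to\infty$.

**Claim 1.** *If $\alpha\rho\ge1$, then $c^*_\alpha\ge e^{-\alpha\rho/\alpha^*}/(3\alpha)$.*

*Proof.* Fix an informed policy. Define $a=\alpha\rho$, $p_n$, $G$ and $W$ as in Lemma 2. Let $\nu b_n$ be the rate of abandonments that occur while $n$ agents are waiting, and let $b=\sum_nb_n$. The policy costs $\nu b$, and $b_1=p_1$.

A critical agent who does not abandon lowers the count by two. Counting crossings gives
$$a\,p_n\ge(n+1)p_{n+1}+(n+2)p_{n+2}-b_{n+2}.$$
Multiplying by $z^{n+1}$ and summing yields $(1+z)G'\le azG+b$. Hence $(GW)'\le b$, and so $e^{-a/\alpha^*}\le p_0+b$.

An arrival to an empty system starts a period of mean length $1/(\rho+\nu)$ with exactly one waiting agent. Thus $p_1\ge ap_0/(a+1)\ge p_0/2$. It follows that $e^{-a/\alpha^*}\le3b$. ∎

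**Claim 2.** *As $\rho\to\infty$, $c^{\rm off}\le e^{-\rho+o(\rho)}$.*

*Proof.* Fix $\eta\in(0,1/4)$. Choose $h>0$ and an integer $\ell$ such that
$$e^{-h}(1-e^{-\ell h})\ge1-\eta,\qquad(\ell+1)h^2\le\eta^2.$$
Slot $k$ is the interval $[kh,(k+1)h]$. An agent is *short* if her sojourn lies inside a slot. Let $Y_k$ be the number of short agents in slot $k$. An agent *covers* slot $k$ if she arrives in $[(k-\ell)h,kh]$ and is present at time $(k+1)h$. Let $X_k$ be the number of such agents.

Process the slots in order. Slot $k$ claims $Y_k+1$ unclaimed agents who cover it, if that many exist. Otherwise, it is *bad* and claims none. In a slot that is not bad, match the short agents to claimed agents, and call the remaining claimed agent the *bridge*.

Attach each agent who is neither short nor claimed to the first multiple of $h$ in her sojourn. For $k=0,1,\dots$, pair up the agents attached to $kh$. If one is left over, match her to the bridge of slot $k$, if there is one. Attach an unused bridge to $(k+1)h$. Only bad slots cause abandonments, and a bad slot $k$ causes at most $Y_k+1$.

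Let $k\ge\ell$ and $Y=Y_{k-\ell}+\dots+Y_k$. Only the preceding $\ell$ slots can have claimed agents who cover slot $k$. Hence, if slot $k$ is bad, then $X_k\le Y+\ell$. The variables $X_k$ and $Y$ are independent and Poisson, with means at least $(1-\eta)\rho$ and at most $\eta^2\rho$, respectively. Therefore
$$\mathbb E\big[(Y_k+1)\mathbb 1\{k\text{ is bad}\}\big]\le\mathbb E\big[2^Y\eta^{X_k-Y-\ell}\big]\le\eta^{-\ell}e^{-(1-\eta)^2\rho+2\eta\rho}.$$
It follows that $c^{\rm off}\le h^{-1}\eta^{-\ell}e^{-(1-4\eta)\rho}$. Since $\eta$ is arbitrary, the claim follows. ∎

## Appendix C: Proof of Theorem 4

### C.1. Uninformed policies

Use the instance of Appendix B. An uninformed policy of cost $x$ satisfies $x\ge\nu(1-p_0)$. Its match rate is at most $\rho(1-p_0)$, because the later agent of each match arrives to a nonempty system. Hence $\rho\le x+2\rho x/\nu$, which is the linear programming bound of Aouad and Sarıtaç (2022) for this instance. For $\rho\ge1$, it gives $x\ge1/(3\alpha)$. By Claim 2, $c^{\rm off}\to0$ as $\rho\to\infty$. This proves (a).

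### C.2. An offline construction

**Claim 3.** *Let $0<\delta\le1/10$. Suppose that customers arrive at rate $\lambda$, and that suppliers arrive at rate $(1+\delta)\lambda$ with exponential sojourns of mean $1$. An offline policy can match customers to suppliers upon the customers' arrival so that unserved customers have rate at most $4\lambda e^{-\delta\lambda/60}$.*

*Proof.* Discard the suppliers whose sojourns are shorter than $\delta/4$. The others arrive at rate at least $(1+\delta/2)\lambda$. Call such a supplier *urgent* if her sojourn is shorter than $\ln2$. Urgent suppliers arrive at rate at most $0.55\lambda$.

Place suppliers in a queue of capacity $J=\lceil\lambda/10\rceil$, rejecting them when it is full. They remain in this queue even after their sojourns end. Each customer removes one supplier, if there is one. Urgent suppliers have priority, and each class is served in order of arrival. A customer is served unless the queue is empty or the removed supplier's sojourn has ended.

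The queue length is a birth-death chain. It is zero for a fraction of time at most $(1+\delta/2)^{-J}\le e^{-\delta\lambda/60}$.

A supplier's position in the queue falls at rate $\lambda$ and rises at rate at most $0.55\lambda$. By a Chernoff bound, a supplier who starts in position $n$ waits longer than $t$ with probability at most $(4/3)^ne^{-\lambda t/15}$.

For a non-urgent supplier, take $n\le J$ and $t=\ln2$. For an urgent supplier, take $t=\delta/4$. Her initial position minus one is dominated by the stationary length of an $M/M/1$ queue of load $0.55$, so $\mathbb E(4/3)^n\le9/4$. In both cases, the sojourn ends in the queue with probability at most $\frac94e^{-\delta\lambda/60}$. The claim follows because $1+1.1\cdot\frac94<4$. ∎

### C.3. Non-uniform abandonment rates

Take the market of Claim 3 with $\delta=\lambda^{-3/4}$ and $\lambda\to\infty$. Customers leave immediately unless they are matched. All match costs are $0$ and both penalties are $1$, so Assumption 1 holds. By Claim 3,
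$$c^{\rm off}\le\delta\lambda+8\lambda e^{-\delta\lambda/60}=O(\lambda^{1/4}).$$

Consider an informed policy in the $\alpha$-patient market. Let $x$ be its rate of unserved customers, and let $Q$ be its average number of waiting suppliers. Almost surely, no customer is present when a supplier becomes critical. Balancing the flow of suppliers therefore gives $Q/\alpha\le\delta\lambda+x$.

In any interval of length $\alpha$, the number of unserved customers is at least the positive part of the excess of customer arrivals over supplier arrivals, minus the initial number of waiting suppliers. By the central limit theorem, this positive part has expectation $\Omega(\sqrt\lambda)$. Averaging over the starting time gives $\alpha x+Q=\Omega(\sqrt\lambda)$. Hence $x=\Omega(\sqrt\lambda)$, which proves (b).

### C.4. Non-metric costs

Let $k=\lceil1800\alpha\rceil$ and $s=3\alpha/k\le1/600$. For $j=1,\dots,k$, let
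$$\delta_j=2^{j-k}/10,\qquad w_j=e^{\delta_j\lambda/60},$$
and set $w_0=0$. All abandonment rates equal $1$. Customers arrive at rate $\lambda$ and have penalty $w_k$. There are $k$ classes of suppliers, each with penalty $0$, and classes $1,\dots,j$ have total arrival rate $(1+\delta_j)\lambda$. Matching a customer to a class-$j$ supplier costs $w_{j-1}$. All other matches have infinite cost. We let $\lambda\to\infty$.

**Offline cost.** On a finite horizon, find a maximum matching of customers to class 1. Extend it by augmenting paths to classes $1,2$, and so on. Augmentation never unmatches a supplier. Thus, for every $j$ simultaneously, the final matching serves as many customers as possible from classes $1,\dots,j$. Apply this construction to long consecutive horizons. Claim 3 gives
$$c^{\rm off}\le\sum_{j=1}^kw_j\cdot4\lambda e^{-\delta_j\lambda/60}=4k\lambda.$$

**Online cost.** Fix an informed policy in the $\alpha$-patient market and a starting time. Consider $k$ consecutive phases, where phase $j$ has length $s/\delta_j$. Let $\mathbb Q$ be the law under which customers instead arrive at rate $(1+2\delta_j)\lambda$ during phase $j$.

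Let $E_j$ be the event that some match or abandonment in phase $j$ costs at least $w_j$. Let $D_j$ be the number of waiting customers minus the number of waiting suppliers of classes $1,\dots,j$. By Poisson concentration, the following statements hold up to $o(\lambda)$ terms, with $\mathbb Q$-probability tending to one, uniformly over policies and starting times.

- At the start, $D_1\ge-1.1\alpha\lambda$. At the end, $D_k\le1.2\alpha\lambda$.
- Unless $E_j$ occurs, $D_j$ increases by at least $s\lambda$ during phase $j$.
- At the end of phase $j<k$, we have $D_j-D_{j+1}\le\alpha(\delta_{j+1}-\delta_j)\lambda$. These bounds sum to at most $0.1\alpha\lambda$.
- The log-likelihood ratio $L_j$ of $\mathbb Q$ to the true law, up to the end of phase $j$, is at most $\sum_{i\le j}2s\delta_i\lambda\le4s\delta_j\lambda$.

The last statement uses $(1+x)\ln(1+x)-x\le x^2/2$ for $x\ge0$.

Since $ks=3\alpha>2.4\alpha$, the first three statements force some $E_j$ to occur. Hence, for large $\lambda$, there is a $j$ with
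$$\mathbb Q\big(E_j\cap\{L_j\le\delta_j\lambda/120\}\big)\ge\frac1{2k}.$$
The policy is online, so $E_j$ is determined by the end of phase $j$. Its true probability is therefore at least $e^{-\delta_j\lambda/120}/(2k)$. The expected cost over the $k$ phases is then at least $e^{\delta_1\lambda/120}/(2k)$.

The total length of the phases does not depend on $\lambda$. Thus $c^*_\alpha$ grows exponentially in $\lambda$, while $c^{\rm off}\le4k\lambda$. This proves (c). ∎
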